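# MULTI-PASS STREAMING LOWER BOUNDS FOR MULTICOMMODITY $\ell_p$ FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the space needed to estimate the cost of a multicommodity $\ell_p$ flow in an undirected $n$-vertex graph whose edges arrive in a stream. For one commodity and $p\in[2,\infty]$, Chakrabarti, Jiang, Woodruff and Yasuda obtain a $(1+\varepsilon)$-approximation in one pass and $\tilde O(\varepsilon^{-2}n)$ space. We show that with many commodities, near-linear space gives no constant factor, even with a slowly growing number of passes.

For fixed $p\in(1,\infty]$ and $\alpha\ge1$, every randomized $\alpha$-approximation algorithm that makes $o(\log\log n/\log\log\log n)$ passes needs $n^{1+1/(6\alpha)}$ bits. The bound holds for unit-capacity multigraphs and a single list of $n^{1+\Theta(1/\alpha)}$ commodities that is known in advance. The case $p=\infty$ is maximum concurrent flow. There, known embedding and sparsification theorems give a one-pass algorithm with space $\tilde O(n^{1+3/\alpha})$, for polynomially bounded inputs and with no bound on running time. The optimal space exponent for concurrent flow is therefore $1+\Theta(1/\alpha)$ throughout this range of passes.

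## 1 INTRODUCTION

Let $G$ be an undirected multigraph with $n$ vertices, incidence matrix $A$, and diagonal capacity matrix $C$. Let $D$ be a list of commodities. Commodity $i$ must send a given amount from $s_i$ to $t_i$, and we write $b_i$ for its demand vector. The *multicommodity $\ell_p$ flow problem* is

$$\mathrm{cost}_p(G,D)=\min_{Ax_i=b_i\ \text{for all } i}\ \Big\|C^{-1}\sum_i|x_i|\Big\|_p, \tag{1}$$

where absolute values are taken entrywise. For $p=\infty$ this is the minimum congestion, the reciprocal of the maximum concurrent flow. We write $q=p/(p-1)$ for the conjugate exponent.

**Definition 1.1** (Streaming model). A $P$-pass algorithm reads the edges of $G$ in a fixed adversarial order $P$ times. Its *space* is the number of bits it retains between consecutive edges. Computation and randomness are unrestricted. It is an *$\alpha$-approximation* if, with probability at least $2/3$, it outputs a number between $\mathrm{cost}_p(G,D)$ and $\alpha\cdot\mathrm{cost}_p(G,D)$.

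Chakrabarti et al. (2025) treat a single commodity. For $p\ge2$ they build, in one pass, a sparsifier with $\tilde O(\varepsilon^{-2}n)$ edges that preserves the cost within $1+\varepsilon$. Their Question 1.6 asks for the streaming complexity of undirected $\ell_p$ flows, including with several passes. We study this question for many commodities.

For $p=\infty$, a cut sparsifier and the flow–cut gap theorem (Linial et al., 1995; Aumann & Rabani, 1998) give an $O(\log n)$-approximation in $\tilde O(n)$ space; see also Kelner et al. (2014). Offline, Haeupler et al. (2024) get past the flow–cut gap and reach a constant factor in close to linear time. It is natural to ask whether near-linear space and a few passes can do the same.

Superlinear multi-pass lower bounds are known for exact and directed problems (Guruswami & Onak, 2013; Assadi et al., 2019; Chen et al., 2021), and for approximate shortest paths (Assadi et al., 2025). See van den Brand et al. (2026) for recent streaming flow algorithms. These lower bounds rely on answers that are sensitive to a few edges, whereas the congestion of a well-connected undirected graph hardly changes when a few edges are removed.

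Lower bounds for such robust quantities are known for cycle counting and constraint satisfaction (Verbin & Yu, 2011; Assadi et al., 2020; Assadi & Vishvajeet, 2021; Fei et al., 2026), but they are at most linear in $n$. We know of no earlier result that excludes constant-factor estimates of (1) in $\tilde O(n)$ space for $p>1$, even in one pass.

### 1.1 OUR CONTRIBUTIONS

#### 1.1.1 ESTIMATING THE COST OF A MULTICOMMODITY FLOW

Our main result is a polynomial lower bound whose exponent does not depend on the number of passes.

**Theorem 1.** *Fix $p\in(1,\infty]$ and $\alpha\ge1$, and let $P=o(\log\log n/\log\log\log n)$. For every sufficiently large $n$ there is a list $D_n$ of $n^{1+\Theta(1/\alpha)}$ unit commodities on $[n]$ with the following property. Every $P$-pass $\alpha$-approximation for $\mathrm{cost}_p(G,D_n)$ on unit-capacity multigraphs $G$ with at most $n^2$ edges uses at least $n^{1+1/(6\alpha)}$ bits of space.*

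The algorithm may depend on $D_n$ and is not charged for storing it. It only has to output one number, so counting arguments against summaries that serve all demands at once do not apply.

For $p=\infty$, the dependence on $\alpha$ has the right order. The following bound is a short consequence of theorems of Matoušek (1996) and Jambulapati et al. (2023). We derive it in Appendix A for comparison.

**Theorem 2.** *Fix an integer $k\ge1$ and $\alpha>2k-1$. Suppose that capacities and demands are positive integers, and that they and the input length are at most $\mathrm{poly}(n)$. There is a one-pass $\alpha$-approximation for $\mathrm{cost}_\infty$ with space $\tilde O(n^{1+1/k})$, even if the commodities also arrive in the stream. No bound on running time is claimed.*

Together with the trivial $\tilde O(n^2)$ bound, this gives space $\tilde O(n^{1+3/\alpha})$ for every $\alpha\ge1$.

| Commodities | Range of $p$ | Distortion | Passes | Space | Reference |
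|:-:|:-:|:-:|:-:|:-:|:-:|
| one | $[2,\infty]$ | $1+\varepsilon$ | $1$ | $\tilde O(\varepsilon^{-2}n)$ | Chakrabarti et al. (2025) |
| many | $\infty$ | $O(\log n)$ | $1$ | $\tilde O(n)$ | Flow–cut gap |
| many | $\infty$ | $\alpha$ | $1$ | $\tilde O(n^{1+3/\alpha})$ | Theorem 2 |
| many | $(1,\infty]$ | $\alpha$ | $o\big(\frac{\log\log n}{\log\log\log n}\big)$ | $\ge n^{1+1/(6\alpha)}$ | Theorem 1 |

Table 1: Space needed to estimate (1), for fixed $\alpha$ and polynomially bounded inputs.

#### 1.1.2 FROM LOCAL VIEWS TO COMMUNICATION

Theorem 1 rests on a general statement about graphs that look alike locally. To state it we need three definitions.

**Definition 1.2** (Structures and shuffles). A *structure* is a finite set of *items* with two partitions, into *left blocks* and *right blocks*. Each block carries a *tag*. We also view it as a bipartite multigraph whose nodes are the blocks and whose edges are the items. In a *shuffle* of the structure, the items are numbered by a uniformly random bijection. Alice receives the tagged left blocks and Bob the tagged right blocks.

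**Definition 1.3** (Invisible permutations). An *$r$-labeling* of a structure $K$ is a sequence of maps $\lambda_0,\dots,\lambda_r$ on its items. For each $i<r$, the value $\lambda_{i+1}(e)$ must determine:

- the value $\lambda_i(e)$;
- the tag of the left block of $e$, and the multiset of $\lambda_i$-values in that block;
- the same data for the right block of $e$.

A permutation $\pi$ of the items is *$r$-invisible* if $\lambda_r\circ\pi=\lambda_r$ for some $r$-labeling. The structure $K^\pi$ is obtained by replacing each right block $F$ by $\pi(F)$, with the same tag.

**Definition 1.4** (Lifts). Let $K$ have item set $E$. An *$E$-graph* is a bipartite graph $\Gamma$ whose edges are colored by $E$, with each color appearing exactly once at each vertex. The items of the *lift* $\Gamma[K]$ are the edges of $\Gamma$. The edges at each left vertex are divided into tagged blocks according to the left partition of $K$, and likewise on the right.

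An *$(R,s)$-protocol* is a public-coin protocol in which Alice and Bob alternately send $R$ messages of $s$ bits each. Its transcript includes the coins.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is an integer $C_\delta$ such that the following holds for all sufficiently large $N$ and all $1\le R\le\log\log N$. Put $r=4C_\delta R+1$. Let $K$ be a structure with item set $E$, and let $\pi$ be $r$-invisible. Let $\Gamma$ be an $E$-graph with girth greater than $2r+2$ and at most $N^2$ edges.*

*Then there is a structure $Z$ such that the transcripts of any $(R,\lfloor N^{1-\delta}\rfloor)$-protocol on shuffles of $\Gamma[K]\sqcup Z$ and of $\Gamma[K^\pi]\sqcup Z$ are within total variation distance $1/N$. The structure $Z$ has at most $2N|E|$ components, each with at most $(r+1)|E|^r$ items. Its tags are tags of $K$ or a null tag.*

To prove Theorem 1, we start from a structure in which an invisible permutation separates nearly all demand from nearly all supply. Most of its edges are decoys that carry no flow. A tensor power lets many copies of the instance share the same edges, so that total capacity drops to about five times total demand.

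Finally we hash a lift with $n^{1+\gamma}$ items into $n$ vertices. This makes the communication bound superlinear in $n$. Hashing creates new paths, but for most separated commodities these have length at least about $1/\gamma$, and there is too little capacity to use them cheaply.

### 1.2 OPEN QUESTIONS

Our exponent stays well below $2$ even as $\alpha\to1$.

**Question 1.5.** *Does a $(1+\varepsilon)$-approximation for concurrent flow need $n^{2-o(1)}$ space in a constant number of passes, for some fixed $\varepsilon>0$?*

The tensor power has doubly exponential size in $P$, which limits the number of passes we can handle.

**Question 1.6.** *Can concurrent flow be approximated within a constant factor in $\mathrm{poly}\log n$ passes and $\tilde O(n)$ space?*

## 2 POINTER CHASING WITH SMALL ADVANTAGE VIA SPREAD SETS

We will prove Theorem 3 by a hybrid argument with up to $N^2$ steps. Each step needs a version of pointer chasing (Nisan & Wigderson, 1993) in which the advantage is far below $N^{-2}$.

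**Definition 2.1** (Parity pointer chasing). The input consists of permutations $\sigma_1,\dots,\sigma_{2k}$ of $[N]$ and tables $x_2,x_4,\dots,x_{2k}:[N]\to\{0,1\}$. Alice holds the even-indexed permutations. Bob holds the odd-indexed permutations and the tables. With $u_0=1$ and $u_i=\sigma_i(u_{i-1})$, the answer is
$$\beta=x_2(u_2)+x_4(u_4)+\dots+x_{2k}(u_{2k})\bmod2.$$

**Lemma 2.2.** *For every $\delta\in(0,1/2)$ there is an integer $C_\delta$ such that the following holds for large $N$, $1\le R\le\log\log N$ and $k=C_\delta R$. On uniformly random inputs, the transcripts of any $(R,\lfloor N^{1-\delta}\rfloor)$-protocol conditioned on $\beta=0$ and on $\beta=1$ are within total variation distance $N^{-3}$.*

The proof uses density-restoring partitions (Göös et al., 2017), which Mao et al. (2025) applied to pointer chasing. It ends with a hypercontractive estimate in the manner of Gavinsky et al. (2007).

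**Fact 2.3.** *If $X\subseteq\{0,1\}^m$ has density at least $2^{-v}$, where $v\ge1$, then*
$$\sum_{|I|=k}\Big(\mathbb E_{x\in X}(-1)^{\sum_{i\in I}x_i}\Big)^2\le4v^k.$$

This follows from the Bonami–Beckner inequality $\sum_I\rho^{|I|}\hat\phi(I)^2\le\|\phi\|_{1+\rho}^2$ (see O'Donnell, 2014). Take $\phi$ to be the indicator of $X$ scaled to have mean one, and $\rho=1/v$. The right side is then at most $2^{2v\rho}=4$.

Regard a player's permutations as a set of *arcs* $(i,u,\sigma_i(u))$. Such an arc lies in layer $i$, and has *tail* $(i-1,u)$ and *head* $(i,\sigma_i(u))$. Since $(N-j)!/N!\le(\mathrm e/N)^j$, at most an $(\mathrm e/N)^{|S|}$ fraction of a player's inputs contain a given set $S$ of arcs.

A nonempty set $Y$ of one player's inputs is *spread with core $S$* if two conditions hold. Every member of $Y$ contains $S$. Every set $S'$ of arcs disjoint from $S$ is contained in at most a $(6/N)^{|S'|}$ fraction of $Y$.

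**Lemma 2.4.** *Any set of one player's inputs can be partitioned into a remainder of density at most $2^{-v}$ and spread sets whose cores are distinct and have size at most $v$.*

*Proof.* Suppose the set $X$ of inputs not yet removed has density greater than $2^{-v}$. Choose an inclusion-maximal $S$ that is contained in at least a $(6/N)^{|S|}$ fraction of $X$. The empty set qualifies, so $S$ exists. We have $2^{-v}(6/N)^{|S|}\le(\mathrm e/N)^{|S|}$, and hence $|S|\le v$.

By maximality, the members of $X$ containing $S$ form a spread set with core $S$. Remove them and repeat. No remaining input contains $S$, so the cores are distinct. $\square$

*Proof of Lemma 2.2.* Set
$$s=\lfloor N^{1-\delta}\rfloor,\qquad w=N^{1-\delta/2},\qquad t=\lceil10/\delta\rceil,\qquad C_\delta=\lceil(4t+20)/\delta\rceil.$$
Fix the public coins. Add a message if necessary so that Alice speaks last. There are then at most $2R$ messages. Note that $2^{O(k)}=N^{o(1)}$.

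**Step 1: making the players' sets spread.** We augment the protocol. Let $\ell_{j-1}$ be the length of the augmented transcript before message $j$. After sending message $j$, the speaker applies Lemma 2.4, with $v_j=\ell_{j-1}+2s$, to the set of their inputs consistent with everything sent so far. They announce the core $S_j$ of the part containing their input, or abort if it lies in the remainder.

The probability of aborting at this step is at most $2^{\ell_{j-1}+s}2^{-v_j}=2^{-s}$. The announcement takes $O(v_j\log N)$ bits. Hence all $\ell_j$ and $v_j$ are at most $s\cdot O(\log N)^{2R}\le w$.

The inputs consistent with a transcript form a product set. Just after step $j$, the speaker's side is spread with core $S_j$. Initially both sides are spread with core $S_0=\emptyset$.

**Step 2: few arcs of the path lie in a core.** The *path arcs* are $(i,u_{i-1},u_i)$ for $1\le i\le2k$. Let $F_j$ be the number of them in $S_j$.

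Condition on the augmented transcript before message $j$ and on the speaker's input, and suppose there is no abort through step $j$. This fixes $S_j$. The listener's input is uniform on a spread set with core $S_{j-1}$. Call a path arc of the listener *lucky* if it is not in $S_{j-1}$ and its head is the tail of an arc of $S_j$.

Fix sets $I\subseteq U$ of the listener's layers with $|I|=t$. Consider the event that the listener's path arcs outside $S_{j-1}$ are exactly those in layers $U$, and that those in layers $I$ are lucky. On this event the path is determined by its heads in layers $U$, because every other arc is dictated by the speaker's input or by $S_{j-1}$.

There are thus at most $w^tN^{|U|-t}$ possible paths, each of probability at most $(6/N)^{|U|}$. Summing over the at most $4^k$ pairs $(I,U)$ gives
$$\Pr[\text{at least }t\text{ lucky arcs}]\le24^k(w/N)^t\le N^{-5+o(1)}.$$

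A path arc in $S_j$ is the first arc, or follows an arc of $S_{j-1}$, or follows a lucky arc. With fewer than $t$ lucky arcs, therefore, $F_j\le F_{j-1}+t$.

Call a path *good* if at most $2Rt$ of its arcs lie in the final core. We have shown that the probability of an abort or of a path that is not good is at most $N^{-5+o(1)}$.

**Step 3: the parity is nearly unbiased.** Let $W$ consist of the augmented transcript and Bob's permutations. In case of an abort, let $W$ be the whole input. Either way, $W$ determines the original transcript.

Given a value of $W$ with no abort, the tables are uniform on some set $X_W\subseteq\{0,1\}^{kN}$ and are independent of Alice's input. There are at most $2^w$ such transcripts. So the probability that $X_W$ has density below $2^{-2w}$ is at most $2^{-w}$.

Suppose the density is at least $2^{-2w}$. The tuple $\mathbf u=(u_2,u_4,\dots,u_{2k})$ determines the path. If that path is good, spreadness gives $\Pr[\mathbf u\mid W]\le(6/N)^{k-2Rt}$. Put $\hat\phi(\mathbf u)=\mathbb E_{x\in X_W}(-1)^{\sum_ix_i(u_i)}$. By Cauchy–Schwarz and Fact 2.3,
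$$\Big(\sum_{\mathbf u\text{ good}}\Pr[\mathbf u\mid W]\,|\hat\phi(\mathbf u)|\Big)^2\le\Big(\frac6N\Big)^{k-2Rt}4(2w)^k\le4\cdot12^kN^{2Rt-\delta k/2}\le N^{-10+o(1)}.$$

Altogether, $\mathbb E\,\big|\mathbb E[(-1)^\beta\mid W]\big|\le N^{-5+o(1)}\le N^{-3}$. Since $\beta$ is uniform, the left side is the total variation distance between the laws of $W$ given $\beta=0$ and given $\beta=1$. $\square$

## 3 HIDING AN INVISIBLE PERMUTATION VIA SWITCHES

We pass from $\Gamma[K]$ to $\Gamma[K^\pi]$ by exchanging two items at a time, and we embed pointer chasing in each exchange. Assadi & Vishvajeet (2021) used a hybrid reduction to low-advantage pointer chasing for cycle counting. Here each pointer names an entire layer of a tree.

*Proof of Theorem 3.* Take $C_\delta$ from Lemma 2.2 and $k=C_\delta R$, so that $r=4k+1$. Fix an $r$-labeling with $\lambda_r\circ\pi=\lambda_r$.

**Hybrids.** A *hybrid* is defined like $\Gamma[K]$, except that each right vertex $v$ of $\Gamma$ uses the right partition of $K^{\pi_v}$. Here $\pi_v$ is any permutation preserving $\lambda_r$, and it may depend on $v$. Give each item the labels of its color.

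Each $\pi_v$ preserves all the $\lambda_i$. Thus in every hybrid, $\lambda_{i+1}(e)$ determines the data in Definition 1.3 by the same rules as in $K$.

The permutation $\pi$ is a product of at most $|E|$ transpositions that preserve $\lambda_r$. So $\Gamma[K]$ and $\Gamma[K^\pi]$ are joined by a sequence of at most $N^2$ *switches* between hybrids. A switch exchanges, in the right partition, two items $e,e'$ at the same right vertex with $\lambda_r(e)=\lambda_r(e')$. We may assume they lie in different right blocks, since otherwise nothing changes.

**Branches.** The *branch* of an item $e$ has layers $0,\dots,r$ of items and levels $1,\dots,r$ of blocks. Layer $0$ is the root $e$, and level $1$ is its right block. Layer $i$ consists of the items of the level-$i$ blocks other than those in layer $i-1$. Level $i+1$ consists of the other blocks of the items in layer $i$.

By the girth assumption, the branch is a tree. Each level-$i$ block consists of one *parent* in layer $i-1$ and its *children* in layer $i$. Bob owns the odd levels and Alice the even levels. A block outside the branch can meet it only in layers $0$ and $r$, and is then a left block.

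The tagged branch is determined up to isomorphism by $\lambda_r(e)$. Indeed, $\lambda_{i+1}$ of a parent gives the tag of its block and the multiset of $\lambda_i$-labels of its children, so we can apply induction on the depth.

Consequently, the branches of the two items in a switch are isomorphic. They are also disjoint, because they leave their common vertex of $\Gamma$ along different edges.

A *dummy* branch is an isolated copy of a branch, in which the missing left blocks in layers $0$ and $r$ are singletons with the null tag. Let $Z$ consist of $2N-2$ dummy branches for each color in $E$. It satisfies the stated size bounds.

**One switch.** Let $X$ and $X'$ be consecutive hybrids, each with $Z$ added. Then $X$ contains $2N$ disjoint copies of a single branch $T$: those of $e$ and $e'$, and $2N-2$ dummies. Index them by $\Omega=[N]\times\mathbb Z_2$, with $(1,0)$ for $e$ and $(1,1)$ for $e'$. Write their items as $(\omega,a)$, where $\omega\in\Omega$ and $a$ is an item of $T$.

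Take an instance of Definition 2.1. Put $\sigma_{2k+1}=\mathrm{id}$, and let $x_i=0$ whenever $x_i$ is not one of the given tables. Define permutations of $\Omega$ by
$$\tau_i(u,z)=\begin{cases}\big(\sigma_i(u),\ z+x_{i-1}(u)\big),&1\le i\le2k+1,\\ \big(\sigma_{4k+2-i}^{-1}(u),\ z\big),&2k+2\le i\le r.\end{cases}$$
The owner of level $i$ knows $\tau_i$. The product $\rho=\tau_r\circ\dots\circ\tau_1$ preserves the first coordinate and maps $(1,z)$ to $(1,z+\beta)$.

The players now modify $X$ without communication. For every $\omega$ and every level-$i$ block of $T$ with parent $a$, the owner replaces copy $\omega$ of that block by
$$\{(\omega,a)\}\cup\{(\tau_i(\omega),a'):a'\text{ is a child of }a\},$$
keeping the tag.

To identify the resulting structure, rename each item $(\omega,a)$ in layer $i$ as $(\tau_r\circ\dots\circ\tau_{i+1}(\omega),a)$. This restores all blocks inside the branches and fixes layer $r$. The result is therefore isomorphic to $X$ with the roots permuted by $\rho$ in the left partition.

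Permuting the dummy roots has no effect, since their left blocks are null singletons. So we get $X$ when $\beta=0$. When $\beta=1$, we get $X$ with $e$ and $e'$ exchanged on the left, which is isomorphic to $X'$.

After a public random numbering of the items, the players hold a shuffle of $X$ or of $X'$, according to $\beta$. By Lemma 2.2, the switch changes the law of the transcript by at most $N^{-3}$. Summing over the switches proves the theorem. $\square$

## 4 THE LOWER BOUND FOR FLOWS

Throughout this section, $\eta\in(0,1)$ is a constant to be chosen later.

### 4.1 SEPARATING SUPPLY FROM DEMAND

The first construction adapts the degree padding of Kapralov et al. (2020) and the cluster trees of Kuhn et al. (2016). We keep the padding of different root classes apart, so that the permuted structure is disconnected.

**Lemma 4.1.** *For every $r\ge2$ there are an untagged structure $K$ with $2^{O(r\log r)}$ items, an $r$-invisible permutation $\pi$, and an integer $\nu$ such that:*

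*(a) $K$ has a matching of $\nu$ items that covers all but at most $\eta\nu$ blocks;*

*(b) some union of components of $K^\pi$, called its* poor part, *has at least $\nu$ right blocks and at most $\eta\nu$ left blocks.*

*Proof.* We describe $K$ as a bipartite multigraph. Put
$$h=r+1,\qquad B=\lceil4(h+1)/\eta\rceil,\qquad\nu=B^{2h+1},\qquad\theta=(B-1)/B^2.$$

**Nodes.** A *type* consists of a root side, left or right, and a sequence $i_0<i_1<\dots<i_m\le h$. We require $i_0\in\{0,1\}$ and consecutive entries to differ by at least $2$. The type has $\nu B^{-i_0}\theta^m$ nodes, which is an integer. These nodes have *height* $i_m$. They lie on the root side when $m$ is even, and on the other side when $m$ is odd.

Nodes with $m=0$ are *roots*. A root is *low* if $i_0=0$ and *high* if $i_0=1$.

**Edges.** Between each type and its extension by a last entry $j$, place a biregular multigraph. Its degrees are $B^{j-1}-B^{j-2}$ at the shorter type and $B^j$ at the longer type. The ratio of these degrees is $\theta$, as the node counts require.

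Join the low roots on the two sides by a perfect matching. Join the high roots on the two sides by a $B$-regular multigraph. Each of these two edge sets has size $\nu$. Let $\pi$ be an involution that exchanges them and fixes all other edges.

**Properties (a) and (b).** The number of nodes other than low roots is at most
$$2\nu\big((1+1/B)^{h+1}-1\big)\le4\nu(h+1)/B\le\eta\nu.$$
This proves (a). All degrees are at most $B^h$, so there are $B^{O(h)}=2^{O(r\log r)}$ edges.

In $K^\pi$, the edges between roots join left low roots to right high roots, and left high roots to right low roots. The right low roots, the left high roots, and all types extending them therefore form a union of components. It contains no left low root, which proves (b).

**The labeling.** For a node $v$, let $\mathrm{tr}_a(v)$ be the set of entries of its sequence that exceed $a$. We claim that for $1\le a\le h-1$, the set $\mathrm{tr}_a(v)$ determines the multiset of sets $\mathrm{tr}_{a+1}(v')$ over the edges $vv'$. Let $i$ be the height of $v$.

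- Suppose $\mathrm{tr}_a(v)=\emptyset$, so that $i\le a$. For each $j\in[a+2,h]$, exactly $B^{j-1}-B^{j-2}$ edges give the set $\{j\}$. All other edges give the empty set. Their number is $B^i+\sum_{j=i+2}^{a+1}(B^{j-1}-B^{j-2})=B^a$, which does not depend on $i$.
- Otherwise $i=\max\mathrm{tr}_a(v)\ge2$, so $v$ is not a root. It has $B^i$ edges giving $\mathrm{tr}_{a+1}(v)\setminus\{i\}$. For each $j\in[i+2,h]$, it has $B^{j-1}-B^{j-2}$ edges giving $\mathrm{tr}_{a+1}(v)\cup\{j\}$.

This proves the claim. For an edge with left end $v$ and right end $v'$, set $\lambda_i=(\mathrm{tr}_{h-i}(v),\mathrm{tr}_{h-i}(v'))$. By the claim, this is an $r$-labeling. Every edge between roots has $\lambda_r=(\emptyset,\emptyset)$, so $\pi$ is $r$-invisible. $\square$

### 4.2 SHARING CAPACITY VIA A TENSOR POWER

Let $E$ be the item set of $K$. Only a fraction $\mu=\nu/|E|$ of the items lie in the matching. We now arrange for nearly all capacity to be used. Put
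$$J=\lceil1/(\eta^2\mu)\rceil,\qquad c=\lceil\mu J\rceil\le(1+\eta)\mu J.$$

Let $\hat K$ have item set $E^J$. Its left blocks are the products $F=F_1\times\dots\times F_J$ of left blocks of $K$, and likewise on the right. The tag of $F$ is the vector with entries
$$w_j(F)=\prod_{i\ne j}|F_i|,\qquad j\in[J].$$

Apply the labels and $\pi$ coordinatewise. The multiset of labels in a product block is the product of the multisets of its factors, and their sizes determine the tag. Hence $\pi$ is $r$-invisible for $\hat K$.

For any structure $X$ with tags in $\mathbb Z_{\ge0}^J$, define a unit-capacity network $U(X)$ as follows. The null tag is read as $0$, and $y^j$ denotes $y\in\{0,1\}^J$ with bit $j$ flipped.

- **Vertices.** There is a vertex $(e,y)$ for each item $e$ and a vertex $(F,y)$ for each block $F$, for every $y\in\{0,1\}^J$.
- **Wires.** For each $e\in F$ and each $y$, there are $c$ parallel edges between $(e,y)$ and $(F,y)$.
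- **Supply edges.** For each left block $F$, each direction $j$ and each unordered pair $\{y,y^j\}$, there are $w_j(F)$ parallel edges between $(F,y)$ and $(F,y^j)$.
- **Commodities.** For each right block $F$, each direction $j$ and each unordered pair $\{y,y^j\}$, there are $w_j(F)$ unit commodities between $(F,y)$ and $(F,y^j)$.

**Lemma 4.2.** *Let $\Gamma$ be an $E^J$-graph with $M$ edges, and put $m=2^{J-1}\mu JM$. Each of $U(\Gamma[\hat K])$ and $U(\Gamma[\hat K^\pi])$ has at most $5(1+\eta)m$ edges and at most $(1+\eta)m$ commodities. Moreover:*

*(a) in $U(\Gamma[\hat K])$, at least $(1-\eta)m$ commodities can be routed on edge-disjoint paths;*

*(b) in $U(\Gamma[\hat K^\pi])$, deleting some $\eta m$ or fewer edges separates the endpoints of at least $m$ commodities.*

*Proof.* Fix $j$ and a block $F^*$ of $K$. The sum of $w_j(F)$ over the product blocks with $F_j=F^*$ is $|E|^{J-1}$. The lift contains $M/|E|^J$ copies of each product block. So $F^*$ accounts for exactly
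$$2^{J-1}M/|E|=m/(J\nu) \tag{2}$$
supply edges or commodities in direction $j$. The same holds for $K^\pi$.

Each side of $K$ has at most $(1+\eta)\nu$ blocks. This bounds the supply edges and the commodities by $(1+\eta)m$ each. There are $2Mc\,2^J\le4(1+\eta)m$ wires.

(a) Call a pair $(e,j)$ *active* if coordinate $j$ of the color of $e$ lies in the matching. For a uniformly random item, the number of active pairs is binomial with parameters $J$ and $\mu$. Its expected excess over $\mu J$ is at most $\sqrt{\mu J}\le\eta\mu J$. We can therefore retain at most $c$ active pairs per item, and at least $(1-\eta)\mu JM$ in total.

Let $(e,j)$ be retained, and let $F$ and $F'$ be the left and right blocks of $e$. For each of the $2^{J-1}$ pairs $\{y,y^j\}$, route one commodity along
$$(F',y),\ (e,y),\ (F,y),\ (F,y^j),\ (e,y^j),\ (F',y^j).$$
A retained pair uses one edge from each bundle of wires at $e$, so the wires suffice. Any block $F$ contains at most $w_j(F)$ items that are active for $j$. Hence the paths can be given distinct supply edges and distinct commodities.

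(b) Call a block *$j$-poor* if its $j$th factor lies in the poor part of $K^\pi$. Two blocks that share an item are either both $j$-poor or both not. For every $j$, delete the direction-$j$ supply edges of the $j$-poor left blocks. By (2), at most $\eta m$ edges are deleted.

Now bit $j$ of $y$ is constant along every path that starts at a $j$-poor block. All direction-$j$ commodities of $j$-poor right blocks are thus separated. By (2), there are at least $m$ of these over all $j$. $\square$

### 4.3 HASHING INTO FEWER VERTICES

*Proof of Theorem 1.* **Parameters.** Put $L=\lfloor5\alpha\rfloor+1$ and $\gamma=2/(11\alpha)$, so that $\gamma(L-1)\le10/11$. Since $q<\infty$ and $L>5\alpha$, we can choose constants $\eta\in(0,1)$ and $\delta\in(0,1/2)$ with
$$Q:=5+15\eta L^q<L/\alpha,\qquad(1+\gamma)(1-\delta)^2>1+\frac1{6\alpha}. \tag{3}$$

Let $R=2P$ and $r=4C_\delta R+1$, and construct $\hat K$ and $\pi$ as above. The assumption on $P$ gives $r\log r=o(\log\log n)$. So $|E|$ and $J$ are $(\log n)^{o(1)}$, and $|E|^{O(Jr)}=n^{o(1)}$.

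For $\Delta\ge3$, there is a $\Delta$-regular graph of girth at least $g$ on $\Delta^{O(g)}$ vertices (Erdős & Sachs, 1963). Its bipartite double cover has a proper $\Delta$-edge-coloring by König's theorem. This gives an $E^J$-graph of girth greater than $2r+2$ and size $n^{o(1)}$. Let $\Gamma$ consist of disjoint copies of it, with $M=(1+o(1))n^{1+\gamma}$ edges in total.

Apply Theorem 3 with $N=\lceil M^{1-\delta}\rceil$, and let
$$X_0=\Gamma[\hat K]\sqcup Z,\qquad X_1=\Gamma[\hat K^\pi]\sqcup Z.$$
In Lemma 4.2 we have $m=n^{1+\gamma+o(1)}$. The part $Z$ contributes only $Nn^{o(1)}=o(m)$ edges and commodities. Each network $U(X_b)$ has $n^{1+\gamma+o(1)}$ vertices. Each of its components has $n^{o(1)}$ vertices and commodities.

**The instance.** Given a shuffle of $X_b$, each player names each of their blocks by its side, its tag, and its rank among the blocks with that side and tag, ordered by least item. The number of blocks of each side and tag does not depend on $b$. So the vertex set and the commodities of $U(X_b)$ depend on neither $b$ nor the shuffle. Every edge is known to the player who owns its block.

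Choose a uniformly random map $f$ from this vertex set to $[n-1]$. Map all edges and commodities through $f$, and discard those whose endpoints coincide. Join vertex $n$, the *hub*, to every other vertex by $\lceil7\eta m/(n-1)\rceil$ parallel edges. There are at most $8\eta m$ hub edges.

Call the resulting graph $G$ and the commodity list $D$. The list $D$ depends only on $f$. The graph has at most $(5+14\eta)m\le Qm$ edges, which is less than $n^2$. We now fix a shuffle and bound the cost with probability $1-o(1)$ over $f$.

**Case $b=0$.** The paths from Lemma 4.2(a) remain edge-disjoint in $G$. At most $3\eta m$ commodities are left. They have at most $6\eta m$ endpoints, with at most $n^{o(1)}$ at any one vertex of $U(X_0)$.

Since $m/n=n^{\gamma+o(1)}$, a Chernoff bound and a union bound show that, with probability $1-o(1)$, no vertex of $G$ receives more than $7\eta m/(n-1)$ of these endpoints. The remaining commodities can then use distinct hub edges. Every edge has load at most one, and so
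$$\mathrm{cost}_p(G,D)\le(Qm)^{1/p}. \tag{4}$$

**Case $b=1$.** Let $U'$ be $U(X_1)$ without the edges deleted in Lemma 4.2(b). In $G$, give length $L$ to those edges and to the hub edges, and length $1$ to all others. The length vector $\ell$ satisfies
$$\|\ell\|_q^q\le(5+6\eta)m+9\eta mL^q\le Qm.$$

Consider a commodity whose endpoints $s,t$ lie in different components of $U'$. Suppose $\mathrm{dist}_\ell(f(s),f(t))<L$. A shortest path then consists of at most $L-1$ images of edges of $U'$. List the components of $s$, of these edges, and of $t$, and shortcut repetitions. We obtain distinct components $V_0\ni s,\ V_1,\dots,V_j\ni t$, with $1\le j\le L$, in which consecutive components have intersecting images under $f$.

For a fixed sequence, exposing $f$ one component at a time bounds the probability of this by $(n^{-1+o(1)})^j$. There are at most $(n^{1+\gamma+o(1)})^{j-1}$ sequences. Therefore
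$$\Pr\big[\mathrm{dist}_\ell(f(s),f(t))<L\big]\le n^{\gamma(L-1)-1+o(1)}\le n^{-1/11+o(1)}.$$

By Markov's inequality, with probability $1-o(1)$ at least $(1-o(1))m$ commodities have distance at least $L$. For any routing with load vector $z=\sum_i|x_i|$, Hölder's inequality then gives
$$(1-o(1))mL\le\langle\ell,z\rangle\le(Qm)^{1/q}\|z\|_p.$$
By (3), for large $n$,
$$\mathrm{cost}_p(G,D)\ge(1-o(1))\frac LQ(Qm)^{1/p}>\alpha(Qm)^{1/p}. \tag{5}$$

**The reduction.** By averaging, fix $f$ so that the conclusions of both cases hold with probability $1-o(1)$ over their respective shuffles. This fixes $D_n=D$, which has $n^{1+\gamma+o(1)}$ commodities.

Suppose a $P$-pass $\alpha$-approximation for $D_n$ uses fewer than $n^{1+1/(6\alpha)}$ bits. By (3), this is at most $\lfloor N^{1-\delta}\rfloor$ for large $n$. Present Alice's edges first, followed by Bob's edges and the hub edges. The players simulate the algorithm by exchanging its memory. In the last message, Bob announces whether the output exceeds $\alpha(Qm)^{1/p}$.

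This is a $(2P,\lfloor N^{1-\delta}\rfloor)$-protocol. By (4) and (5), it identifies $b$ with probability at least $2/3-o(1)$ for each value of $b$. This contradicts Theorem 3. $\square$

**Remark 4.3.** The routing in the case $b=0$ uses one path per commodity. Theorem 1 therefore also holds when flows are required to be unsplittable.

## A THE ONE-PASS UPPER BOUND

**Fact A.1** (Matoušek, 1996). *Every $n$-point metric embeds into $\ell_\infty^\Delta$ with distortion $2k-1$, where $\Delta=O(kn^{1/k}\log n)$.*

**Fact A.2** (Jambulapati et al., 2023, Theorem 1.1). *Every finite sum of seminorms on $\mathbb R^m$ is approximated everywhere within $1\pm\varepsilon$ by a nonnegatively weighted sum of $\varepsilon^{-2}m\,\mathrm{poly}\log(m/\varepsilon)$ of its terms.*

*Proof of Theorem 2.* For a pseudometric $\rho$ on the vertices, let $G(\rho)$ be the capacity-weighted sum of edge lengths. Let $D(\rho)$ be the demand-weighted sum of the distances $\rho(s_i,t_i)$. Linear programming duality gives
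$$\mathrm{cost}_\infty(G,D)=\sup_{\rho:\,D(\rho)>0}\frac{D(\rho)}{G(\rho)}.$$
By Fact A.1, we lose at most a factor $2k-1$ by restricting to $\rho_y(u,v)=\|y_u-y_v\|_\infty$ with $y\in(\mathbb R^\Delta)^n$.

Both $G(\rho_y)$ and $D(\rho_y)$ are sums of seminorms in $n\Delta$ variables. Maintain each by merge-and-reduce, applying Fact A.2 with error $\varepsilon/O(\log n)$ at each of the $O(\log n)$ levels. For constant $\varepsilon$, this stores $\tilde O(n^{1+1/k})$ weighted pairs.

The weights take $O(\log n)$ bits each. Testing on single-vertex cuts shows that they are at most $\mathrm{poly}(n)$. Each retained pair had weight at least one in the part of the input being summarized, so rounding weights to a sufficiently fine multiple of $1/\mathrm{poly}(n)$ causes negligible relative error.

At the end, compute the supremum over $y$ of the ratio of the two summaries, and rescale it. The approximation factor is $(2k-1)(1+O(\varepsilon))$, which is at most $\alpha$ for a small enough constant $\varepsilon$. $\square$
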